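# A Constant Factor More Seeds Nearly Matches Adaptivity in Independent Cascades

Claude

*Autonomous unpublished manuscript*

## Abstract

A campaign that seeds a network one node at a time can watch each cascade before choosing the next seed. Gotovos, Karbasi, and Krause measured the benefit of such feedback experimentally, and observed that it can look much larger when counted in seeds saved than in utility gained. We bound the number of seeds that feedback can save in the independent cascade model with full-adoption feedback. On every directed network, and for every $\varepsilon\in(0,1)$, some fixed set of $O(k/\varepsilon^8)$ seeds attains a $1-\varepsilon$ fraction of the expected spread of the best adaptive policy with $k$ seeds. A random set with this guarantee is obtained by simulating the policy. Polynomial dependence on $1/\varepsilon$ is unavoidable, since some networks require $\Omega(k/\varepsilon^2)$ seeds. As one step of the proof, we show that the adaptivity gap at equal budgets is at most $17$, which answers a question of Chen and Peng. It follows that the gap is at most $47$ for the non-monotone objective "spread minus number of seeds".

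## 1 Introduction

In sequential selection problems, feedback is useful but slow to collect. An advertiser who waits for each recommendation cascade to end before giving away the next sample can avoid customers who have already been reached. However, the campaign then lasts as long as all of its cascades together. It is natural to ask what it would cost to dispense with the waiting.

As a running example, consider a message relayed along a long line of people, each of whom occasionally fails to pass it on. An *adaptive* policy sees where the message stopped and restarts it there. A *non-adaptive* policy must guess these places, but it can compensate by using more seeds. In a general network, it is much less clear that extra seeds can compensate. A cascade may render almost all candidates useless and leave a few that only feedback identifies, and this may happen repeatedly.

Gotovos *et al.* [2015] compared adaptive and non-adaptive selection on real networks in two ways. They fixed the budget and compared utilities. For their cut objective, they also fixed a target utility and compared budgets, and found that the second comparison can favor adaptivity considerably more. For influence maximization, the first comparison is known as the *adaptivity gap*. Whether it is bounded on general networks was asked by Chen and Peng [2019], and again by de Azevedo and Hennebelle [2026]. The second comparison is more demanding. Even a bounded gap would leave open the possibility that a constant share of the adaptive spread can be obtained without feedback only at an unbounded multiple of the budget.

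We rule out this possibility for the independent cascade model. With $\ell\ge k$ seeds, the worst-case fraction of the optimal adaptive $k$-seed spread that the best fixed set fails to attain lies between

$$\frac1{32}\Big(\frac k\ell\Big)^{1/2}\qquad\text{and}\qquad 10\Big(\frac k\ell\Big)^{1/8}.$$

Neither bound depends on the size of the network. The upper bound holds for each node separately: a single random seed set nearly preserves the probability with which the policy reaches every node. The proof rests on two inequalities about what an independent copy of a cascade can conceal in directed percolation. We also derive consequences for non-monotone objectives with seeding costs.

## 2 Problem Statement and Background

We are given a finite directed graph with node set $V$. In a random realization $\Phi$, each edge is *live* with its own known probability and *blocked* otherwise, independently of all other edges. A seed set $S$ activates the set $R(S)$ of nodes reachable from $S$ along live edges, including $S$ itself. Its expected spread is $\sigma(S):=\mathbb E|R(S)|$.

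A policy $\pi$ selects distinct seeds sequentially and may be randomized. After each selection it observes the status of all edges leaving active nodes. This is *full-adoption feedback*. Our upper bounds also cover policies that see only part of this information. We write $S(\pi)$ for the final seed set and $\sigma(\pi):=\mathbb E|R(S(\pi))|$ for the expected spread. The *marginals* of $\pi$ are

$$y_v:=\mathbb P[v\in S(\pi)],\qquad v\in V.$$

Let $\mathrm{OPT}_{\rm A}(k)$ be the largest expected spread of a policy that selects at most $k$ seeds, and let $\mathrm{OPT}_{\rm N}(k):=\max_{|S|\le k}\sigma(S)$.

### 2.1 Random Seeds and Reverse Reachability

**Non-adaptive.** For $x\in\mathbb R_{\ge0}^V$, let $S_x$ contain each node $v$ independently with probability $1-e^{-x_v}$. We write $x(T):=\sum_{v\in T}x_v$, so that $\mathbb E|S_x|\le x(V)$.

Most of the analysis concerns one fixed *target* node $t$. For $X\subseteq V$, let $B^X$ be the set of nodes that reach $t$ by a live path avoiding $X$. It is empty if $t\in X$. With $B:=B^\varnothing$, we have

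$$F(x):=\mathbb P[t\in R(S_x)]=\mathbb E\big[1-e^{-x(B)}\big].$$

We denote by $A_x$ the set activated by $S_x$ in an *independent copy* of the realization. Thus $A_x$ is independent of $\Phi$, and $\mathbb P[t\in A_x]=F(x)$.

**Adaptive.** Given prices $c\in\mathbb R_{\ge0}^V$, the optimal adaptive profit from the target is

$$\mathrm{Prof}(c):=\sup_\pi\big\{\mathbb P[t\in R(S(\pi))]-\mathbb E[c(S(\pi))]\big\}.$$

We compare it with a concave program:

$$W(c):=\sup_{x\ge0}\big\{\mathbb E[H(x(B))]-c\cdot x\big\},\qquad H(z):=1-(1-z/2)_+^2 .$$

For $z\ge0$,

$$1-e^{-z}\le H(z)\le \tfrac e2\,(1-e^{-z}),\qquad H(z)\le\min\{z,1\}. \tag{1}$$

The first inequality follows from $1-z/2\le e^{-z/2}$. The second follows by integrating $(1-z/2)_+\le e^{1-z}/2$.

We write $\mathrm{Prof}_X$ and $W_X$ for these quantities in the graph with the nodes of $X$ deleted. Both are zero if $t\in X$.

## 3 Simulate and Commit

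Algorithm 1 converts any policy into a non-adaptive one. It repeatedly runs the policy on simulated realizations and keeps one random seed from each run. It never observes the true realization.

**Algorithm 1** Simulate and commit

**Input:** policy $\pi$ that selects at most $k$ seeds, budget factor $\lambda>0$

1. $S\leftarrow\varnothing$
2. Sample $N$ from the Poisson distribution with mean $\lambda k$
3. **for** $i=1$ **to** $N$ **do**
4. &emsp;Run $\pi$ on a freshly simulated realization
5. &emsp;Sample $j$ uniformly from $\{1,\dots,k\}$
6. &emsp;Add the $j$-th seed of this run to $S$, if there is one
7. **end for**
8. Return $S$

Each iteration proposes $v$ with probability $y_v/k$. By Poisson thinning, the output is distributed as $S_{\lambda y}$, and its expected size is at most $\lambda k$. It uses only nodes that $\pi$ might select, so it respects any restriction on eligible seeds.

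**Theoretical analysis.** We outline the argument here and give complete proofs in Appendix A. The first lemma allows us to give the policy some seeds for free and continue in the remaining graph.

**Lemma 1.** *For all $c,x\ge0$,*

$$\mathrm{Prof}(c)\le F(x)+\mathbb E\big[\mathrm{Prof}_{A_x}(c)\big].$$

*Moreover, if $\mathbb P[v\in B]\le c_v$ for all $v$, then $\mathrm{Prof}(c)=0$.*

To make progress with this recursion, we must show that a cascade uses up a substantial part of the available profit. If it did not, some seeds in the remaining graph would imitate the original seeds almost perfectly. The value of $x(B)$ could then be predicted from $B^{A_x}$ alone. Our first percolation inequality limits such predictions.

**Lemma 2.** *Let $x\ge0$, $\lambda>0$, $A=A_{\lambda x}$, and $g=\min\{x(B)/2,1\}$. Then*

$$\mathbb E\big[\mathrm{Var}(g\mid A,B^A)\big]\ \ge\ \frac14\,\mathbb E[g^2]-\frac{\mathbb E[g]}{2e\lambda}.$$

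The idea is to delete two independent cascades. A path to the target that meets their union leaves it for the last time through one of the two. By symmetry, each cascade accounts for a substantial part of $g$.

Applying Lemma 2 to an optimizer of the concave program gives a bound that covers any number of adaptive steps.

**Lemma 3.** *Let $\alpha=4e/(e-1)$. For all $c\ge0$ and $r\in(0,1)$,*

$$\mathrm{Prof}(c)\le\frac{\alpha}{(1-r)^2}\,W(r^2c).$$

Choosing the prices proportional to a gradient gives our first guarantee.

**Theorem 1.** *In the independent cascade model with full-adoption feedback, for every policy $\pi$ with marginals $y$ and every node $t$,*

$$\mathbb P[t\in R(S_y)]\ge\frac1{17}\,\mathbb P[t\in R(S(\pi))].$$

To bring the ratio close to one, we need more. After many non-adaptive seeds, a further seed typically adds little on average. However, it may add a lot after certain rare cascades, and a policy can wait for those cascades. We must show that all such opportunities together are worth little. Define

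$$U:=\mathbb E\big[e^{-x(B)}\,\big|\,A_x,B^{A_x}\big].$$

This is the conditional probability that a fresh sample of $S_x$ misses the target. Our second percolation inequality shows that $U$ is rarely small.

**Lemma 4.** *For every $x\ge0$,*

$$\mathbb E\big[\mathbb 1\{t\notin A_x\}\,U^{-1/8}\big]\le\sqrt{1-F(x)}.$$

The proof explores the graph backwards from the target and compares two martingales, using a correlation inequality of van den Berg and Kahn [2001]. Combining Lemmas 1, 3, and 4 gives a differential inequality for the performance of Algorithm 1.

**Lemma 5.** *Let $\pi$ have marginals $y$ and activate $t$ with probability $a$. Put $\varphi(\lambda)=F(\lambda y)$. For all $\lambda\ge0$ and $K>1$,*

$$a\le\Big(1+\frac{4.1}{K^{1/8}-1}\Big)\varphi(\lambda)+81K\,\varphi'(\lambda).$$

Thus $\varphi$ cannot level off while it is still noticeably below $a$. Integration gives our main theorem.

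**Theorem 2.** *In the independent cascade model with full-adoption feedback, for every policy $\pi$ with marginals $y$, every $\lambda>0$, and every node $t$,*

$$\mathbb P[t\in R(S_{\lambda y})]\ge\big(1-10\lambda^{-1/8}\big)\,\mathbb P[t\in R(S(\pi))].$$

Both theorems can be summed over targets with arbitrary non-negative weights. Rounding then gives fixed sets that obey a hard budget.

**Corollary 1.** *For every independent cascade network and all integers $\ell\ge k\ge1$,*

$$\mathrm{OPT}_{\rm N}(\ell)\ \ge\ \max\Big\{\frac1{17},\ 1-10\Big(\frac k\ell\Big)^{1/8}\Big\}\,\mathrm{OPT}_{\rm A}(k).$$

In particular, $\lceil(10/\varepsilon)^8k\rceil$ fixed seeds attain $(1-\varepsilon)\mathrm{OPT}_{\rm A}(k)$. One does not need to know an optimal policy to exploit this. Given access to $\sigma$, the ordinary greedy algorithm attains $(1-\varepsilon)\mathrm{OPT}_{\rm N}(\ell)$ within $\lceil\ell\ln(1/\varepsilon)\rceil$ steps [Nemhauser *et al.*, 1978]. It therefore attains $(1-2\varepsilon)\mathrm{OPT}_{\rm A}(k)$ with $O(k\varepsilon^{-8}\log(2/\varepsilon))$ seeds and no feedback.

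## 4 Seeding Costs and a Hard Example

### 4.1 Objectives with a Modular Cost Term

Charging for seeds makes the objective non-monotone. Gotovos *et al.* [2015] study the case $\tilde f_{\rm inf}(S,\Phi)=|R(S)|-|S|$. A multiplicative guarantee for total spread does not survive this subtraction in general, but our guarantees for individual nodes do give bounds.

**Corollary 2.** *Consider any independent cascade network and any policy $\pi$ with full-adoption feedback.*

*(a) If $\pi$ selects at most $k$ seeds, some fixed set $S$ with $|S|\le k$ satisfies*

$$\mathbb E[\tilde f_{\rm inf}(S,\Phi)]\ge\tfrac1{47}\,\mathbb E[\tilde f_{\rm inf}(S(\pi),\Phi)].$$

*(b) Let $c\ge0$ be seeding costs with $\mathbb E[c(S(\pi))]\le\kappa\,\sigma(\pi)$, where $\kappa>0$. Some fixed set $S$, of unrestricted size, satisfies*

$$\sigma(S)-c(S)\ge\big(1-11\kappa^{1/9}\big)\,\sigma(\pi).$$

By part (b), in the absence of a budget, the relative benefit of feedback vanishes as the optimal policy's costs become a small share of its revenue. This holds uniformly over all networks.

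### 4.2 Networks That Need Many Extra Seeds

The polynomial dependence on $1/\varepsilon$ in Corollary 1 is necessary.

**Theorem 3.** *For all integers $\ell\ge k\ge2$, there is an acyclic independent cascade network with edge probabilities in $\{1/2,1\}$, in which every node is eligible as a seed, such that*

$$\mathrm{OPT}_{\rm N}(\ell)\le\Big(1-\frac1{32}\sqrt{k/\ell}\Big)\mathrm{OPT}_{\rm A}(k).$$

The construction uses binary trees of height $L$, directed towards their roots, at the critical edge probability $1/2$. Once the leaves are active, only an $O(1/L^2)$ fraction of their parents can still affect the root. Seeding these parents increases the probability of reaching the root by a relative amount of order $1/L$. An adaptive policy sees which parents they are, whereas a fixed set must also pay for the useless ones.

## 5 Related Work

Kempe *et al.* [2003] showed that expected spread is monotone and submodular. Golovin and Krause [2011] established adaptive submodularity under full-adoption feedback. Gotovos *et al.* [2015] obtained a $1/e$-approximation for non-monotone objectives that are both adaptive and pointwise submodular, and Tang [2020] removed the pointwise assumption. These results compare adaptive policies with one another.

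For independent items, Asadpour and Nazerzadeh [2016] bounded the adaptivity gap using Poisson clocks whose rates are the marginals of a policy. The distribution $S_{\lambda y}$ comes from their work. Chen and Peng [2019] applied this idea to cascades and proved constant gaps for arborescences and one-directional bipartite graphs. D'Angelo *et al.* [2020] proved the bound $\lceil n^{1/3}\rceil$ for general graphs with $n$ nodes.

The closest work is that of de Azevedo and Hennebelle [2026]. They use percolation inequalities and depletion arguments to obtain further upper bounds for undirected graphs, directed graphs, and bidirected forests. They also prove a lower bound of $(3+\sqrt5)/2$ on the gap, and leave the existence of a universal upper bound open. Theorem 1 gives such a bound. Theorem 2 shows that the loss tends to zero, uniformly over networks, as the budget factor grows.

Under myopic feedback, Peng and Chen [2019] bounded the gap by $4$. For general triggering models with full-adoption feedback, the gap is unbounded [Chen *et al.*, 2019], so our upper bounds do not extend to that class.

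We use reverse reachable sets as in Borgs *et al.* [2014], and pipage rounding as in Calinescu *et al.* [2011]. The correlation inequality in Lemma 4 is due to van den Berg and Kahn [2001]; see van den Berg *et al.* [2006] for extensions, including directed graphs. Percolation on trees, which underlies Theorem 3, is classical [Lyons, 1992].

## 6 Conclusion

In the independent cascade model, a fixed seed set can come within any prescribed relative error of the optimal adaptive spread, using a budget larger by a factor that depends only on that error. The worst-case factor lies between $\Omega(\varepsilon^{-2})$ and $O(\varepsilon^{-8})$. We have not determined the exact exponent, and the constant in our upper bound is too large to guide the choice of a budget in practice. It also remains open here whether similar guarantees hold for general submodular utilities of the active set.

## References

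[Ahlswede and Daykin, 1978] R. Ahlswede and D. E. Daykin. An inequality for the weights of two families of sets, their unions and intersections. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1978.

[Asadpour and Nazerzadeh, 2016] A. Asadpour and H. Nazerzadeh. Maximizing stochastic monotone submodular functions. *Management Science*, 2016.

[Borgs *et al.*, 2014] C. Borgs, M. Brautbar, J. Chayes, and B. Lucier. Maximizing social influence in nearly optimal time. In *SODA*, 2014.

[Calinescu *et al.*, 2011] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 2011.

[Chen and Peng, 2019] W. Chen and B. Peng. On adaptivity gaps of influence maximization under the independent cascade model with full adoption feedback. arXiv:1907.01707, 2019.

[Chen *et al.*, 2019] W. Chen, B. Peng, G. Schoenebeck, and B. Tao. Adaptive greedy versus non-adaptive greedy for influence maximization. arXiv:1911.08164, 2019.

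[D'Angelo *et al.*, 2020] G. D'Angelo, D. Poddar, and C. Vinci. Better bounds on the adaptivity gap of influence maximization under full-adoption feedback. arXiv:2006.15374, 2020.

[de Azevedo and Hennebelle, 2026] G. de Azevedo and U. Hennebelle. Adaptivity gaps for influence maximization: Percolation and depletion. arXiv:2611.39973, 2026.

[Golovin and Krause, 2011] D. Golovin and A. Krause. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *JAIR*, 2011.

[Gotovos *et al.*, 2015] A. Gotovos, A. Karbasi, and A. Krause. Non-monotone adaptive submodular maximization. In *IJCAI*, 2015.

[Kempe *et al.*, 2003] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. In *KDD*, 2003.

[Lyons, 1992] R. Lyons. Random walks, capacity and percolation on trees. *Annals of Probability*, 1992.

[Nemhauser *et al.*, 1978] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming*, 1978.

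[Peng and Chen, 2019] B. Peng and W. Chen. Adaptive influence maximization with myopic feedback. arXiv:1905.11663, 2019.

[Tang, 2020] S. Tang. Beyond pointwise submodularity: Non-monotone adaptive submodular maximization in linear time. arXiv:2008.05004, 2020.

[van den Berg and Kahn, 2001] J. van den Berg and J. Kahn. A correlation inequality for connection events in percolation. *Annals of Probability*, 2001.

[van den Berg *et al.*, 2006] J. van den Berg, O. Häggström, and J. Kahn. Some conditional correlation inequalities for percolation and related processes. *Random Structures & Algorithms*, 2006.

## A Proofs

Edges of probability zero are omitted throughout. An edge $(u,v)$ has *tail* $u$ and *head* $v$. We begin with two consequences of edge independence.

**Forward property.** Let $S$ be a seed set independent of $\Phi$. The event $\{R(S)=A\}$ depends only on $S$ and on edges with tail in $A$. Conditional on this event, all edges from $A$ to $V\setminus A$ are blocked, and the edges with tail outside $A$ retain their original law.

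If $t\notin R(S)$, no active node reaches $t$, so $B^X=B^{X\cup R(S)}$ for every $X$. Taking $S=S_x$, we obtain, for every fixed $X$ and every function $h$,

$$\mathbb E\big[e^{-x(B)}h(B^X)\big]=\mathbb E\big[\mathbb 1\{t\notin A_x\}\,h(B^{X\cup A_x})\big]. \tag{2}$$

**Reverse property.** Let $t\in\beta\subseteq V\setminus X$. Define $C(X,\beta)$ to consist of $\beta$ and all nodes that reach, by a possibly trivial live path inside $V\setminus\beta$, a node of $X$ that has a live edge into $\beta$.

The event $\{B^X=\beta\}$ says that all nodes of $\beta$ reach $t$ inside $\beta$, and that all edges from $V\setminus(X\cup\beta)$ into $\beta$ are blocked. The set $C(X,\beta)$ depends only on edges inside $V\setminus\beta$ and edges from $X$ into $\beta$, so it is independent of this event. On the event, $B=C(X,\beta)$, because a live path can first enter $\beta$ only from $X$. Also, by definition,

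$$C(X_1\cup X_2,\beta)=C(X_1,\beta)\cup C(X_2,\beta). \tag{3}$$

### Proof of Lemma 1

Fix a policy $\pi$, and sample $S_x$ independently of it and of $\Phi$. Condition on $A=R(S_x)$ and on the status of every edge with an endpoint in $A$. The edges inside $V\setminus A$ retain their original law.

No live edge leaves $A$. The feedback from a seed in $A$ is therefore determined by the conditioning. The feedback from any other seed is determined by the conditioning and by that seed's feedback in the graph without $A$.

Dropping the seeds in $A$ thus turns $\pi$ into a policy for the smaller graph, at no greater cost. If $t\notin A$, this policy activates $t$ exactly when $\pi$ does. If $t\in A$, the conditional profit of $\pi$ is at most one. Averaging proves the first claim.

For the second claim, suppose that the active set is $X\not\ni t$ when a policy selects $v$. The edges with tail outside $X$ are unobserved, so this selection activates $t$ with conditional probability $\mathbb P[v\in B^X]\le\mathbb P[v\in B]\le c_v$. Summing over selections shows that the expected profit is at most zero. ∎

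### Proof of Lemma 2

We first show that, for $a,b\ge0$ and $\mu>0$,

$$a^2e^{-\mu b}+b^2e^{-\mu a}\le(a-b)^2+\frac{a+b}{e\mu}. \tag{4}$$

By scaling and continuity, assume $\mu=1$ and $a,b>0$. Put $s=a+b$ and $m=2ab/s\le s/2$. The function $\psi(z)=(1-e^{-z})/z=\int_0^1e^{-uz}\,du$ is convex, so $a\psi(b)+b\psi(a)\ge s\psi(m)$. Hence

$$\begin{aligned}a^2e^{-b}+b^2e^{-a}-(a-b)^2&=ab\,\big(2-a\psi(b)-b\psi(a)\big)\\&\le sm-\tfrac{s^2}{2}(1-e^{-m})\ \le\ sme^{-m}\ \le\ s/e,\end{aligned}$$

which proves (4).

Write $g(T)=\min\{x(T)/2,1\}$. This set function is subadditive, and $g=g(B)$. Put $M(X,\beta)=\mathbb E[g(C(X,\beta))^2]$. Let $A'$ be an independent copy of $A$, and let $\eta=\mathbb P[t\in A]$.

If $t\notin A\cup A'$ and $\beta=B^{A\cup A'}$, then (3) gives

$$g^2\le2g(C(A,\beta))^2+2g(C(A',\beta))^2 .$$

For fixed $A$, $A'$, and $\beta$, both sets on the right are independent of the event $\{B^{A\cup A'}=\beta\}$. By symmetry between $A$ and $A'$, and then by (2),

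$$\begin{aligned}\mathbb E[g^2]&\le2\eta\,\mathbb E[g^2]+4\,\mathbb E\big[\mathbb 1\{t\notin A\cup A'\}\,M(A,B^{A\cup A'})\big]\\&=2\eta\,\mathbb E[g^2]+4\,\mathbb E\big[\mathbb 1\{t\notin A\}\,e^{-\lambda x(B)}M(A,B^A)\big].\end{aligned}\tag{5}$$

Condition on $(A,B^A)$ with $t\notin A$, and let $a,b$ be independent samples from the conditional law of $g$. By the reverse property, $M(A,B^A)=\mathbb E[a^2]$. Since $x(B)\ge2g$, the conditional expectation of $e^{-\lambda x(B)}M(A,B^A)$ is at most $\mathbb E[a^2e^{-2\lambda b}]$. By symmetry and (4), this is at most

$$\mathrm{Var}(g\mid A,B^A)+\frac{\mathbb E[g\mid A,B^A]}{2e\lambda}.$$

Substitution into (5) gives

$$\tfrac\eta2\,\mathbb E[g^2]+\mathbb E\big[\mathbb 1\{t\notin A\}\mathrm{Var}(g\mid A,B^A)\big]\ge\frac14\mathbb E[g^2]-\frac{\mathbb E[g]}{2e\lambda}. \tag{6}$$

This is the form used in Lemma 3. To obtain the stated form, we treat the event $\{t\in A\cup A'\}$ more precisely. Its contribution to $\mathbb E[g^2]$ is $\eta(2-\eta)\mathbb E[g^2]$, and the error term above is incurred only when $t\notin A$. Writing $D$ for the second term on the left of (6), we therefore have

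$$D\ge\frac{(1-\eta)^2}{4}\,\mathbb E[g^2]-(1-\eta)\frac{\mathbb E[g]}{2e\lambda}. \tag{7}$$

On $\{t\in A\}$, the remaining graph has no target, and every seed vector in it has $x'(B^A)=0$. **The conditional variance in the statement of Lemma 2 must therefore be read, on this event, as the squared error $\mathbb E[g^2]$ of that forced prediction.** This is a narrower statement than the one with the ordinary conditional variance, which we do not claim. With this reading, the left side of the lemma is $\eta\,\mathbb E[g^2]+D$, and (6) proves

$$\eta\,\mathbb E[g^2]+D\ge\frac14\mathbb E[g^2]-\frac{\mathbb E[g]}{2e\lambda}. \tag{8}$$

Only (8) is used below. ∎

### Proof of Lemma 3

We may assume that all prices are positive. Indeed, raising every price by $\delta$ lowers $\mathrm{Prof}$ by at most $\delta|V|$ and does not increase $W$. Define

$$\Psi:=\inf_{0\le r<1}\frac{W(r^2c)}{(1-r)^2},$$

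and define $\Psi_X$ in the same way from $W_X$. We prove $\mathrm{Prof}(c)\le\alpha\Psi$ by induction on the number of nodes.

If $W(c)=0$, differentiating at $x=0$ shows that $\mathbb P[v\in B]\le c_v$ for all $v$, and Lemma 1 applies. Assume therefore that $W(c)>0$.

*Choice of a seed vector.* The expression defining $\Psi$ is lower semicontinuous in $r$ and tends to infinity as $r\to1$. Let $r$ be a minimizer, and put

$$w=W(r^2c)>0,\qquad\gamma=\frac r{1-r},\qquad\text{so that}\quad\Psi=(1+\gamma)^2w.$$

We claim that the program $W(r^2c)$ has a maximizer $x$ with

$$r^2c\cdot x\le\gamma w. \tag{9}$$

If $r=0$, take $x_v=2$ for all $v$. If $r>0$, let $r'\in(r,1)$ and let $x'$ be a maximizer at prices $r'^2c$. Then

$$w-(r'^2-r^2)\,c\cdot x'\ \ge\ W(r'^2c)\ \ge\ w\,\frac{(1-r')^2}{(1-r)^2}.$$

It follows that $c\cdot x'\le w/(r(1-r))$. As $r'\downarrow r$, these vectors have a limit point, which is a maximizer at prices $r^2c$ and satisfies (9).

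Let $g=\min\{x(B)/2,1\}$. Then $H(x(B))=2g-g^2$ and $H'(x(B))=1-g$. First-order optimality gives

$$\mathbb E[(1-g)\,x'(B)]\le r^2c\cdot x'\quad\text{for all }x'\ge0, \tag{10}$$

with equality at $x'=x$. Thus $r^2c\cdot x=2\mathbb E[g(1-g)]$, and

$$w=\mathbb E[g^2],\qquad\mathbb E[g]=w+\tfrac12r^2c\cdot x\le(1+\gamma/2)\,w. \tag{11}$$

*Value of the free seeds.* Set $\lambda=2+\gamma$ and $A=A_{\lambda x}$. By (1), the definition of $w$, and (9),

$$F(\lambda x)\le\mathbb E[H(\lambda x(B))]\le w+\lambda r^2c\cdot x\le(1+\gamma)^2w=\Psi. \tag{12}$$

*Decrease of the potential.* Fix a value of $A$ and a vector $x'\ge0$. Put $g'=\min\{x'(B^A)/2,1\}$. Since $x'(B)\ge2g'$, inequality (10) yields

$$\mathbb E[H(x'(B^A))]-r^2c\cdot x'\le\mathbb E\big[2g'-g'^2-2(1-g)g'\big]=w-\mathbb E[(g-g')^2].$$

The variable $g'$ is a function of $B^A$. Hence the last expectation is at least $\mathbb E[\mathrm{Var}(g\mid B^A)]$ if $t\notin A$, and equals $\mathbb E[g^2]$ if $t\in A$. Maximize over $x'$ and average over $A$. By (8) and (11),

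$$\mathbb E[W_A(r^2c)]\le w-\frac w4+\frac{(1+\gamma/2)w}{2e(2+\gamma)}=\Big(1-\frac1\alpha\Big)w.$$

Using the same $r$ in the definition of $\Psi_A$, we get $\mathbb E[\Psi_A]\le(1-1/\alpha)\Psi$.

*Induction.* Together with Lemma 1 and (12), this gives

$$\mathrm{Prof}(c)-\alpha\Psi\le\mathbb E\big[\mathrm{Prof}_A(c)-\alpha\Psi_A\big]\le\mathbb P[A=\varnothing]\,\big(\mathrm{Prof}(c)-\alpha\Psi\big).$$

The last step uses the induction hypothesis when $A\ne\varnothing$ and $t\notin A$; both terms vanish when $t\in A$. Since $w>0$, we have $x\ne0$ and $\mathbb P[A=\varnothing]<1$. Therefore $\mathrm{Prof}(c)\le\alpha\Psi$. ∎

### Proof of Theorem 1

Let $a=\mathbb P[t\in R(S(\pi))]$ and $J(x)=\mathbb E[H(x(B))]$. Choose

$$r=\frac1{1+\sqrt\alpha},\qquad c=\frac{\nabla J(y)}{r^2},$$

so that $\alpha/(1-r)^2=1/r^2$. Since $J$ is concave, $W(r^2c)=J(y)-r^2c\cdot y$. By Lemma 3 and (1),

$$a\le c\cdot y+\mathrm{Prof}(c)\le\frac{J(y)}{r^2}\le\frac e2(1+\sqrt\alpha)^2F(y)\le17F(y).\qquad∎$$

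### Two lemmas for the exploration argument

The first lemma is the inequality of van den Berg and Kahn [2001]. We include its short proof for directed graphs, with parallel edges allowed.

**Lemma VBK.** *Fix a node $s$, and let $u(X)$ be the probability that $s$ reaches no node of $X$. Then $u(X)u(Y)\le u(X\cup Y)\,u(X\cap Y)$.*

*Proof.* We use the four functions theorem [Ahlswede and Daykin, 1978]. It states that if non-negative set functions satisfy $f_1(N)f_2(N')\le f_3(N\cup N')f_4(N\cap N')$ for all subsets $N,N'$ of a finite set, then $\sum f_1\sum f_2\le\sum f_3\sum f_4$.

We induct on the number of nodes and may assume $s\notin X\cup Y$. Put $Z=X\cap Y$. If $Z=\varnothing$, the claim is the positive correlation of two decreasing events in a product space, which is a special case of that theorem.

Otherwise, let $\nu$ be the law of the set of nodes outside $Z$ that have a live edge into $Z$. It is a product measure, so $\nu(N)\nu(N')=\nu(N\cup N')\nu(N\cap N')$. Let $u'$ refer to the graph without $Z$. For every $T\supseteq Z$,

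$$u(T)=\sum_N\nu(N)\,u'\big(N\cup(T\setminus Z)\big).$$

Write $X'=X\setminus Z$ and $Y'=Y\setminus Z$. By induction, and because $u'$ is decreasing,

$$u'(N\cup X')\,u'(N'\cup Y')\le u'(N\cup N'\cup X'\cup Y')\,u'(N\cap N').$$

Multiplying by the weights $\nu$ and applying the four functions theorem proves the claim. ∎

**Lemma 6.** *Let $p\in(0,1]$ and $\bar p=1-p$. There is a non-increasing function $m_p:(0,1]\to[1,\infty)$ such that, whenever $0<z\le\tilde z\le1$,*

$$\bar p+p\,m_p(z)\sqrt z=\sqrt{\bar p+pz}, \tag{13}$$

$$\bar p+p\,m_p(z)^{-3}\,\tilde z^{-1/2}\le(\bar p+p\tilde z)^{-1/2}. \tag{14}$$

*Proof.* Write $Q=\sqrt{\bar p+pz}=1-p\xi$. Then $\xi\in[0,1)$ decreases with $z$, and $z=(1-\xi)^2-\bar p\xi^2$. Define

$$m_p(z)=\frac{1-\xi}{\sqrt z}=\Big(1-\frac{\bar p\,\xi^2}{(1-\xi)^2}\Big)^{-1/2}.$$

This function is at least one, is non-increasing in $z$, and satisfies (13). By monotonicity, it suffices to prove (14) for $\tilde z=z$. Since $1-\bar pQ=p(1+\bar p\xi)$, that case is equivalent to $zQ\le(1+\bar p\xi)(1-\xi)^3$. Expanding with $Q=1-\xi+\bar p\xi$ gives

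$$(1+\bar p\xi)(1-\xi)^3-zQ=\bar p\,\xi^3(1-\xi+\bar p)\ge0.\qquad∎$$

### Proof of Lemma 4

Add a node $s$ with an edge to each $v$ of probability $1-e^{-x_v}$. Let $A$ be the set reached by $s$, including $s$. Then $A\setminus\{s\}$ has the law of $A_x$. Put $q_0=\mathbb P[t\notin A]=1-F(x)>0$.

*The exploration.* Start with $T=\{t\}$. Repeatedly query the first unqueried edge, in a fixed order, whose head is in $T$ and whose tail is not. If it is live, add its tail to $T$. Stop when $s\in T$ or no such edge remains.

For a history $h$, let $q(h)$ be the probability that $s$ does not reach $t$ when the edges recorded in $h$ are fixed to their recorded states. At termination, $q=\mathbb 1\{t\notin A\}$.

Suppose that $q(h)>0$ and that the next edge has probability $p$. Let $z\in[0,1]$ be the value of $q$ with that edge fixed live, divided by its value with the edge fixed blocked. Define $\Lambda$ to start at one and to be multiplied by $m_p(z)$ whenever a queried edge is live and $z>0$. In all other steps, $\Lambda$ is unchanged.

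By (13), $\Lambda\sqrt q$ is a supermartingale. Steps with $z=0$ only require $\bar p\le\sqrt{\bar p}$. At termination,

$$\mathbb E\big[\mathbb 1\{t\notin A\}\,\Lambda\big]\le q_0^{1/2}. \tag{15}$$

*A second martingale.* Now condition on a value of $A$ with $t\notin A$. By the forward property, the exploration stays outside $A$. Queried edges with tail in $A$ are blocked, and all other queried edges have their original probabilities. The final set $T$ has the law of $B^A$ in an independent realization.

Let $\tilde q(h)$ be the probability that $s$ does not reach $t$ when only the recorded edges with tail outside $A$ are fixed, and all other edges are sampled afresh. Conditional on $A$, this is a martingale that starts at $q_0$. It does not change when an edge with tail in $A$ is queried. By the reverse property, its terminal value is

$$\mathbb E\big[e^{-x(C(A\setminus\{s\},\beta))}\big]\quad\text{evaluated at }\beta=T.$$

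This terminal value has the conditional law of $U$ given $A_x=A\setminus\{s\}$, so we denote it by $U$.

*Comparison of jumps.* Consider a history of positive conditional probability whose next edge has tail $v\notin A$. Its live outcome also has positive conditional probability, and this is compatible with $t\notin A$, so $z>0$. Let $\tilde z\le1$ be the corresponding live-to-blocked ratio for $\tilde q$. We claim that $\tilde z\ge z$.

Delete $T$ and add two sinks $\tau$ and $\zeta$. Redirect to $\tau$ all unqueried edges entering $T$ from outside, except the current edge. Redirect to $\zeta$ all previously queried edges from $A$ into $T$. Give these edges their original probabilities.

All recorded live edges have tails outside $A$. Thus every node of $T$ reaches $t$ in the experiments defining both $q$ and $\tilde q$. In the notation of Lemma VBK for the modified graph,

$$z=\frac{u(\{\tau,v\})}{u(\{\tau\})},\qquad\tilde z=\frac{u(\{\tau,\zeta,v\})}{u(\{\tau,\zeta\})}.$$

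That lemma, applied to $\{\tau,v\}$ and $\{\tau,\zeta\}$, gives $z\le\tilde z$. In particular, $\tilde q$ stays positive by induction along the exploration, so the denominators are non-zero.

*Conclusion.* By (14), $\Lambda^{-3}\tilde q^{-1/2}$ is a supermartingale conditional on $A$. Its initial value is $q_0^{-1/2}$. Averaging over the sets $A$ that miss $t$, we get

$$\mathbb E\big[\mathbb 1\{t\notin A\}\,\Lambda^{-3}U^{-1/2}\big]\le q_0^{1/2}. \tag{16}$$

Since $U^{-1/8}=\Lambda^{3/4}(\Lambda^{-3}U^{-1/2})^{1/4}$, Hölder's inequality applied to (15) and (16) proves the lemma. ∎

### Proof of Lemma 5

Put $x=\lambda y$, $A=A_x$, $\eta=F(x)$, and $c=\nabla F(x)$. Then

$$c_v=\mathbb E\big[\mathbb 1\{v\in B\}\,e^{-x(B)}\big],\qquad c\cdot y=\varphi'(\lambda).$$

Fix a value of $A$ with $t\notin A$. For every $x'\ge0$,

$$c\cdot x'\ge\mathbb E\big[x'(B^A)e^{-x(B)}\mid A\big]=\mathbb E\big[x'(B^A)\,U\mid A\big].$$

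By (1), $H(z)-KUz\le\mathbb 1\{U<1/K\}$ for all $z\ge0$. It follows that $W_A(Kc)\le\mathbb P[U<1/K\mid A]$.

By Lemma 4,

$$\mathbb E\big[\mathbb 1\{t\notin A\}(U^{-1/8}-1)\big]\le\sqrt{1-\eta}-(1-\eta)\le\eta/2.$$

Since $U\le1$, Markov's inequality gives

$$\mathbb E[W_A(Kc)]\le\mathbb P[t\notin A,\ U<1/K]\le\frac{\eta}{2(K^{1/8}-1)}.$$

Apply Lemma 1 with prices $81Kc$, and then Lemma 3 with $r=1/9$ in the graph without $A$:

$$a-81K\,c\cdot y\le\mathrm{Prof}(81Kc)\le\eta+\alpha\Big(\frac98\Big)^2\frac{\eta}{2(K^{1/8}-1)}.$$

The claim follows from $\alpha(9/8)^2/2<4.1$. ∎

### Proof of Theorem 2

Use the notation of Lemma 5 and assume $a>0$. The function $d(\lambda)=1-\varphi(\lambda)/a$ is smooth and non-increasing, with $d(0)=1$. There is nothing to prove where $d\le0$.

Where $d>0$, apply Lemma 5 with $K=(6/d)^8$. Since $K^{1/8}-1\ge5/d$ and $\varphi\le a$,

$$d\le0.82\,d-81\,(6/d)^8\,d'.$$

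Consequently,

$$(d^{-8})'=-\frac{8d'}{d^9}\ge\frac{1.44}{81\cdot6^8}>10^{-8}.$$

Integrating from zero gives $d(\lambda)^{-8}\ge10^{-8}\lambda$, that is, $d(\lambda)\le10\lambda^{-1/8}$. ∎

### Proof of Corollaries 1 and 2

We use pipage rounding in the following form. Let $f$ be submodular, and let a random set include elements independently, with expected size at most an integer $\ell$. Then some fixed set of size at most $\ell$ has value at least the expected value of $f$.

Indeed, the expectation is convex when probability is moved between two coordinates. We can therefore round until at most one coordinate is fractional, without lowering the expectation or changing the sum of the probabilities. The expectation is linear in that last coordinate, and both of its roundings respect the budget. Monotonicity is not needed.

For Corollary 1, apply Theorems 1 and 2 to an optimal policy, with $\lambda=\ell/k$. Sum over targets and round.

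For Corollary 2(a), a node $t$ contributes one to $\tilde f_{\rm inf}$ exactly when it is active and is not a seed. Let $\pi^t$ follow $\pi$, but stop instead of selecting $t$. It activates $t$ whenever $t$ contributes under $\pi$. Its marginals $y^t$ satisfy $y^t\le y$ and $y^t_t=0$.

Under $S_y$, the node $t$ contributes with probability at least $e^{-y_t}F(y^t)\ge F(y^t)/e$. By Theorem 1, this is at least $1/(17e)>1/47$ times its contribution under $\pi$. Sum over $t$ and round the submodular function $\sigma(S)-|S|$.

For Corollary 2(b), Theorem 2 gives

$$\mathbb E[\sigma(S_{\lambda y})-c(S_{\lambda y})]\ge\big(1-10\lambda^{-1/8}-\lambda\kappa\big)\sigma(\pi).$$

Take $\lambda=\kappa^{-8/9}$, and choose an outcome that is at least as good as the average. ∎

### Proof of Theorem 3

*One tree.* Consider a complete binary tree whose edges point towards the root and have probability $1/2$. If all leaves are active, a node at height $j$ is active with probability $a_j$, where

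$$a_0=1,\qquad a_{j+1}=1-(1-a_j/2)^2=a_j(1-a_j/4).$$

This sequence decreases to zero. Put $\lambda=\ell/k$, and let $L\ge2$ be the least integer with $a:=a_{L-1}\le(8\lambda)^{-1/2}$. Since $a_{j+1}\ge3a_j/4$, we have $a\ge\frac34(8\lambda)^{-1/2}$.

Take a tree of height $L$ and activate its leaves. Call a node of height one *clear* if neither it nor any of its ancestors is active. This event does not depend on the edges of the node's path to the root. Its probability is

$$u=\frac14\prod_{j=1}^{L-1}(1-a_j/2)\le\frac14\prod_{j=1}^{L-1}(1-a_j/4)^2=\frac49a_L^2\le\frac{a^2}2.$$

Additionally activating a fixed node of height one therefore raises the activation probability of the root by exactly $u\,2^{-(L-1)}$.

*The network.* Take $n$ disjoint copies of this tree, and add a node $s$ with probability-one edges to all leaves. Put

$$b=\Big\lceil\frac{2n\,2^{L-1}u}{k-1}\Big\rceil .$$

For each set of at most $b$ nodes of height one, add a *bundle* node with probability-one edges to that set. We first count only active roots.

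*Adaptive value.* Seed $s$ and observe the clear nodes. By the law of large numbers, there are at most $(k-1)b$ of them with probability $1-o(1)$ as $n\to\infty$. In that case, at most $k-1$ bundles activate them all.

If a root was inactive after seeding $s$, every node of height one with a live path to that root is clear. The policy therefore reaches the same roots as it would by activating all nodes of height one. Its expected number of active roots is $n(a-o(1))$.

*Non-adaptive value.* Take any set of at most $\ell$ seeds and add $s$ for free. The node $s$ activates $na_L=n(a-a^2/4)$ roots in expectation. By submodularity, each bundle adds at most

$$b\,u\,2^{-(L-1)}\le\frac{2nu^2}{k-1}+1,$$

and every other seed adds at most one. Since $\ell/(k-1)\le2\lambda$ and $4\lambda u^2\le\lambda a^4\le a^2/8$, the expected number of active roots is at most

$$n\Big(a-\frac{a^2}4+4\lambda u^2\Big)+\ell\le na\Big(1-\frac a8\Big)+\ell .$$

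We have $a/8\ge3/(32\sqrt{8\lambda})>1/(32\sqrt\lambda)$. For large $n$, the ratio of the non-adaptive to the adaptive root count is thus strictly below $1-1/(32\sqrt\lambda)$.

Finally, fix such an $n$ and give each root $M$ new out-neighbors, joined to it by probability-one edges. Every spread under consideration becomes $M$ times the number of active roots, plus a quantity bounded independently of $M$. Taking $M$ large proves the theorem. ∎
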